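# Elementary Proofs of Sufficient Conditions for Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the two main theorems of Bosch, Jourani and Henrion on error bounds in arbitrary Banach spaces. The first concerns a lower semicontinuous inequality under a condition on Fréchet ε-subdifferentials. The second concerns a system $(x,y)\in C\times D$, $g(x,y,u)=0$ under a condition on approximate subdifferentials, where $C$ and $D$ are closed, $C$ is compactly epi-Lipschitzian, and $g$ is of class $\mathcal C^1$ in $(x,y)$ with surjective derivative in $x$. The first proof uses one inequality twice. The second rests on a quadratic penalty in finite dimensions and a geometric series, and needs neither a variational principle nor subdifferential calculus.

**Key Words.** Error bounds, Approximate subdifferential, Compactly epi-Lipschitzian set, Quadratic penalty.

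**AMS Classification.** 90C31, 49J52.

## 1. Introduction

Let $S_1(u)$ be the set of solutions $x$ of the parametrized inequality

$$f(x,u)\le 0. \tag{$\mathbf S_1$}$$

An *error bound* estimates the distance from a point to this set by a constant times the amount by which the point violates the inequality. The same question arises for the solution set $S_2(u)$ of

$$(x,y)\in C\times D\quad\text{and}\quad g(x,y,u)=0. \tag{$\mathbf S_2$}$$

Bosch, Jourani and Henrion [5] gave sufficient conditions that are valid in all Banach spaces. Their Theorem 2 treats $(\mathbf S_1)$ with Fréchet subdifferentials. From it they derive their Theorem 8, which treats $(\mathbf S_2)$ with Ioffe's approximate subdifferential and underlies their results on multipliers and value functions. Our purpose is to prove both theorems, at full strength, by simpler means. They appear below as Theorems 1 and 3.

Results of the first kind are usually deduced from Ekeland's principle [8]; see [13], [2], [6] and, recently, [11]. That principle is usually proved by introducing an order and constructing a minimal element (see [9, Section 3.2] for two such proofs). We run a proximal iteration with summable errors instead. Summing its defining inequality gives convergence, and passing to the limit in it gives stationarity. The algorithm is classical [17], and links between proximal steps and Ekeland's principle appear in [1] and [7]. The saving here is modest: the argument establishes the weak form of the principle that is needed, without the order construction.

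The larger simplification concerns the second theorem. Its proof in [5] relies on:

- the first theorem, and hence Ekeland's principle;
- exact penalization of the constraint;
- the sum and chain rules for the approximate subdifferential, and its stability under limits;
- a lemma of Jourani and Thibault [14], which keeps the weak-star limit of the multipliers away from zero.

Our proof uses none of these. The approximate subdifferential is defined through finite-dimensional subspaces, where coercive continuous functions attain their minimum. A minimization on such subspaces solves the linearized system approximately in any one fixed direction. The compactly epi-Lipschitzian property reduces all directions to finitely many, and the iteration of Graves [10] removes the error. The only results of functional analysis that we quote are the Hahn–Banach, open mapping and Banach–Alaoglu theorems and the mean value inequality.

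The closest earlier argument known to us is due to Bivas, Krastanov and Ribarska [3, Section 5]. Without variational principles, but with a transfinite induction, they obtain an error bound for the intersection of a compactly epi-Lipschitzian set and a closed set. Our reduction to finitely many directions follows their idea. They assume that the difference of the Clarke tangent cones is dense, which is strictly stronger than the condition in [5] (Remark 5). Lemma 4 is the step that makes a direct argument possible under the weaker condition. Its proof draws on the penalty method for multiplier rules [15], [16] and on Ioffe's use of compactness over finite-dimensional subspaces [12].

Section 2 fixes the notation. Sections 3 and 4 contain the two proofs and are independent of each other. Section 5 records two consequences.

## 2. Notation and Preliminaries

The spaces $X$, $Y$, $Z$ are real Banach spaces and $U$ is a metric space. We write $B(x,r)$ for an open ball, $d_C(x)=d(x,C)$ for the distance to a set, with $d(x,\emptyset)=+\infty$, and $f_+=\max(f,0)$. The product $X\times Y$ carries the sum norm. An equivalent norm would only change constants.

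If $f(x,u)$ is finite, the partial Fréchet ε-subdifferential is

$$\partial_x^\varepsilon f(x,u)=\Big\{x^*\in X^*:\ \liminf_{h\to0}\frac{f(x+h,u)-f(x,u)-\langle x^*,h\rangle}{\|h\|}\ge-\varepsilon\Big\}.$$

In particular, it contains $0$ whenever $x$ is a local minimizer of $f(\cdot,u)+\varepsilon\|\cdot-x\|$.

We need the approximate subdifferential [12] only for Lipschitz functions $\varphi\colon X\to\mathbb R$. For a finite-dimensional subspace $L\subset X$, the Dini subdifferential at $x$ of the restriction of $\varphi$ to $x+L$ is

$$\partial_L^-\varphi(x)=\Big\{x^*\in X^*:\ \langle x^*,e\rangle\le\liminf_{\tau\downarrow0}\frac{\varphi(x+\tau e)-\varphi(x)}{\tau},\ \ \forall e\in L\Big\}.$$

The weak-star limits of nets $x_i^*\in\partial_L^-\varphi(x_i)$ with $x_i\to\bar x$ form the set

$$\partial_L\varphi(\bar x)=\bigcap_{\sigma>0}\ \operatorname{cl}^*\bigcup_{x\in B(\bar x,\sigma)}\partial_L^-\varphi(x).$$

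This set is weak-star closed and decreases as $L$ increases. The *approximate subdifferential* is

$$\partial_{\mathrm A}\varphi(\bar x)=\bigcap_L\partial_L\varphi(\bar x).$$

Following [4], a set $C\subset X$ is *compactly epi-Lipschitzian* at $\bar x\in C$ if, for some $\gamma>0$ and some norm compact set $H\subset X$,

$$C\cap B(\bar x,\gamma)+B(0,t\gamma)\subset C-tH,\qquad\forall t\in\,]0,\gamma[. \tag{1}$$

## 3. Error Bounds from Fréchet Subdifferentials

The following is [5, Theorem 2], with explicit constants.

**Theorem 1.** *Let $f\colon X\times U\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous in $x$, with $f(\bar x,\bar u)=0$. Suppose that, for some $r>0$,*

$$0\notin\partial_x^\varepsilon f(x,u)\quad\text{whenever}\quad x\in B(\bar x,r),\ \ u\in B(\bar u,r),\ \ 0<f(x,u)\le r,\ \ 0<\varepsilon<r. \tag{2}$$

*Put $b=\min(r/2,r^2/4)$. Then*

$$d(x,S_1(u))\le\frac1r\,f_+(x,u)$$

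*for all $x\in B(\bar x,r/2)$ and $u\in B(\bar u,r)$ with $f(x,u)\le b$.*

*Proof.* Fix such a pair $(x_0,u)$ and put $\varphi=f_+(\cdot,u)$. Take $\varepsilon\in\,]r/2,r[$ and $\eta>0$ with $b+\eta<\min(r,\varepsilon r/2)$. Since $\varphi\ge0$ and $\varphi(x_0)<+\infty$, we can choose $x_1,x_2,\dots$ successively so that

$$\varphi(x_{n+1})+\varepsilon\|x_{n+1}-x_n\|\le\varphi(x)+\varepsilon\|x-x_n\|+2^{-n-1}\eta,\qquad\forall x\in X. \tag{3}$$

Taking $x=x_n$ in (3) and summing gives, for every $m$,

$$\varphi(x_m)+\varepsilon\sum_{n<m}\|x_{n+1}-x_n\|\le\varphi(x_0)+\eta .$$

Hence $(x_n)$ converges to some $\hat x$, and by lower semicontinuity

$$\varphi(\hat x)+\varepsilon\|\hat x-x_0\|\le\varphi(x_0)+\eta. \tag{4}$$

In particular $\hat x\in B(\bar x,r)$ and $\varphi(\hat x)<r$. Letting $n\to\infty$ in (3) gives

$$\varphi(\hat x)\le\varphi(x)+\varepsilon\|x-\hat x\|,\qquad\forall x\in X.$$

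If $\varphi(\hat x)>0$, then $\varphi=f(\cdot,u)$ near $\hat x$ by lower semicontinuity, so $0\in\partial_x^\varepsilon f(\hat x,u)$, contrary to (2). Thus $\hat x\in S_1(u)$, and (4) gives $\varepsilon\, d(x_0,S_1(u))\le\varphi(x_0)+\eta$. Let $\eta\to0$ and then $\varepsilon\to r$. □

The global version [5, Theorem 5] comes with it.

**Corollary 2.** *Let $f\colon X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and let $r>0$. If $0\notin\partial^\varepsilon f(x)$ whenever $0<f(x)<+\infty$ and $0<\varepsilon<r$, then $d(x,\{f\le0\})\le f_+(x)/r$ for all $x\in X$.*

*Proof.* Start the preceding iteration at any $x_0$ with $f(x_0)<+\infty$. The restrictions on $x_0$ and $\eta$ served only to keep $\hat x$ in the region where (2) applies. □

## 4. Error Bounds from Approximate Subdifferentials

We turn to $(\mathbf S_2)$, with closed sets $C\subset X$ and $D\subset Y$ and a mapping $g\colon X\times Y\times U\to Z$. The following is [5, Theorem 8].

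**Theorem 3.** *Let $k>0$, and suppose that:*

(i) *$(\bar x,\bar y)\in S_2(\bar u)$.*

(ii) *$D_xg$ and $D_yg$ exist near $(\bar x,\bar y,\bar u)$, and $g$, $D_xg$, $D_yg$ are continuous at this point. Denote the two derivatives at this point by $T_1$ and $T_2$.*

(iii) *$T_1$ is surjective.*

(iv) *$C$ is compactly epi-Lipschitzian at $\bar x$.*

*Then $(\beta)\Longrightarrow(\alpha)$, where*

$(\alpha)$ *for some $a>0$ and $r>0$,*

$$d((x,y),S_2(u))\le a\|g(x,y,u)\|$$

*whenever $x\in C\cap B(\bar x,r)$, $y\in D\cap B(\bar y,r)$ and $u\in B(\bar u,r)$;*

$(\beta)$ *no nonzero $z^*\in Z^*$ satisfies*

$$z^*\circ T_1\in k\,\partial_{\mathrm A}d_C(\bar x),\qquad z^*\circ T_2\in k\,\partial_{\mathrm A}d_D(\bar y).$$

In [5], $k$ is a Lipschitz constant of $g$. Rescaling $z^*$ shows that $(\beta)$ does not depend on $k$, so we take $k=1$. We write

$$W=X\times Y,\qquad \Omega=C\times D,\qquad \bar w=(\bar x,\bar y),\qquad T(x,y)=T_1x+T_2y,$$

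and note that $d_\Omega(x,y)=d_C(x)+d_D(y)$.

We first solve the linearized system approximately in one fixed direction $q$.

**Lemma 4.** *Suppose that $T$ is surjective and $(\beta)$ holds. Given $q\in Z$ and $\delta>0$, there is an integer $N\ge1$ such that, for all $w\in\Omega\cap B(\bar w,1/N)$ and $t\in\,]0,1/N[$, some $w'\in\Omega$ satisfies*

$$\|w'-w\|\le Nt\quad\text{and}\quad\|T(w'-w)-tq\|\le\delta t. \tag{5}$$

*Proof.* Assume that, for each $n\ge1$, the assertion with $N=n$ fails at some $w_n\in\Omega\cap B(\bar w,1/n)$ and $t_n\in\,]0,1/n[$. Then $q\ne0$, since otherwise $w'=w$ would do. Choose $v\in W$ with $Tv=q$, and put

$$\eta=\frac{\delta}{4\|T\|},\qquad c=\frac{\eta\delta}{\|q\|}.$$

For each finite-dimensional subspace $L=L_1\times L_2$ of $W$ containing $v$, let

$$K_L=\big\{p\in\partial_{L_1}d_C(\bar x)\times\partial_{L_2}d_D(\bar y):\ \|p\|\le1,\ \ |\langle p,v\rangle|\ge c,\ \ p=0\text{ on }L\cap\ker T\big\}.$$

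It is enough to show that every $K_L$ is nonempty. Indeed, these sets are weak-star compact and decrease along the directed family of subspaces $L$, so they then have a common point $p$. This point is nonzero, belongs to $\partial_{\mathrm A}d_C(\bar x)\times\partial_{\mathrm A}d_D(\bar y)$ and vanishes on $\ker T$. By the open mapping theorem, $p=z^*\circ T$ for some nonzero $z^*\in Z^*$, which contradicts $(\beta)$.

Fix $L$, and choose Euclidean norms $|\cdot|$ on $L$ and on $T(L)$. Denote the inner product on $L$ by $(\cdot\,|\,\cdot)$. For $(h,s)\in L\times\mathbb R$ put

$$Q_n(h,s)=n|Th-sq|^2+\frac1n|h|^2+\eta(1-s)^2 .$$

The continuous coercive function

$$(h,s)\mapsto t_n^{-1}d_\Omega(w_n+t_nh)+Q_n(h,s)$$

has a minimizer $(h_n,s_n)$ on $L\times\mathbb R$. Its value at $(0,0)$ is $\eta$. Hence, with $\tilde w_n=w_n+t_nh_n$,

$$d_\Omega(\tilde w_n)\le\eta t_n,\qquad Th_n-s_nq\to0,\qquad\|h_n\|=O(\sqrt n),\qquad\tilde w_n\to\bar w. \tag{6}$$

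We claim that $s_n$ stays away from $1$. Choose $w_n'\in\Omega$ with $\|w_n'-\tilde w_n\|\le2\eta t_n$. For large $n$ we have $\|w_n'-w_n\|\le nt_n$ by (6), so the second inequality in (5) must fail. Therefore

$$\delta<2\eta\|T\|+\|Th_n-q\|\le\frac\delta2+|1-s_n|\,\|q\|+o(1),$$

which gives

$$\liminf_{n\to\infty}2\eta|1-s_n|\ge c. \tag{7}$$

Now let $p_n=-D_hQ_n(h_n,s_n)\in L^*$. Minimality in $h$ gives

$$\langle p_n,e\rangle\le\liminf_{\tau\downarrow0}\frac{d_\Omega(\tilde w_n+\tau e)-d_\Omega(\tilde w_n)}{\tau}\le\|e\|,\qquad\forall e\in L.$$

Extend $p_n$ to $W$ with $\|p_n\|\le1$ by the Hahn–Banach theorem. Write $\tilde w_n=(\tilde x_n,\tilde y_n)$. Taking $e$ in $L_1\times\{0\}$ and in $\{0\}\times L_2$, we find

$$p_n\in\partial^-_{L_1}d_C(\tilde x_n)\times\partial^-_{L_2}d_D(\tilde y_n). \tag{8}$$

Minimality in $s$ gives $D_sQ_n(h_n,s_n)=0$. The first term of $Q_n$ is constant along every direction $(e,\lambda)\in L\times\mathbb R$ with $Te=\lambda q$. Differentiating $Q_n$ along such a direction and using (6), we get

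$$\langle p_n,e\rangle=2\eta\lambda(1-s_n)-\frac2n(h_n\,|\,e)=2\eta\lambda(1-s_n)+o(1). \tag{9}$$

Let $p$ be a weak-star cluster point of $(p_n)$. Then $\|p\|\le1$, and $p\in\partial_{L_1}d_C(\bar x)\times\partial_{L_2}d_D(\bar y)$ by (6) and (8). Relation (9) with $\lambda=0$ shows that $p$ vanishes on $L\cap\ker T$. With $(e,\lambda)=(v,1)$, together with (7), it gives $|\langle p,v\rangle|\ge c$. Thus $p\in K_L$. □

*Proof of Theorem 3.* We first show that there are $M>0$ and $\sigma>0$ such that, for all $w\in\Omega\cap B(\bar w,\sigma)$ and $z\in Z$ with $\|z\|<\sigma$, some $w'\in\Omega$ satisfies

$$\|w'-w\|\le M\|z\|\quad\text{and}\quad\|T(w'-w)-z\|\le\tfrac14\|z\|. \tag{10}$$

Take $\gamma$ and $H$ as in (1), and put $R=\gamma+\max_{h\in H}\|h\|$. By the open mapping theorem there is $\kappa>0$ such that each $z\ne0$ can be written as

$$z=t\,T_1\xi,\qquad t=\kappa\|z\|,\qquad\|\xi\|<\gamma.$$

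Put $\delta=1/(8\kappa)$, and let $F$ be a finite $\delta$-net of the compact set $-T_1(H)$. The conclusion of Lemma 4 persists when $N$ increases, so one $N$ serves for all $q\in F$. Choose $\sigma>0$ so that both $\kappa\sigma$ and $(1+R\kappa)\sigma$ are less than $\min(\gamma,1/N)$.

Let $w=(x,y)\in\Omega\cap B(\bar w,\sigma)$ and $\|z\|<\sigma$. If $z=0$, take $w'=w$. Otherwise write $z=tT_1\xi$ as above. By (1), there is $h\in H$ with

$$\hat w:=(x+t(\xi+h),\,y)\in\Omega.$$

We have $\|\hat w-w\|\le Rt$, so $\hat w\in B(\bar w,1/N)$. Choose $q\in F$ with $\|T_1h+q\|\le\delta$, and let $w'$ be the point given by Lemma 4 for $\hat w$, $t$ and $q$. Then $\|w'-w\|\le(N+R)t$ and

$$\|T(w'-w)-z\|\le\|T(w'-\hat w)-tq\|+t\|T_1h+q\|\le2\delta t=\tfrac14\|z\|.$$

This proves (10) with $M=(N+R)\kappa$.

It remains to iterate. By (ii) and the mean value inequality, applied in $x$ and then in $y$, we may decrease $\sigma$ so that

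$$\|g(w',u)-g(w,u)-T(w'-w)\|\le\frac{\|w'-w\|}{4M} \tag{11}$$

for all $w,w'\in B(\bar w,\sigma)$ and $u\in B(\bar u,\sigma)$. Let $w_0\in\Omega$ and $u\in B(\bar u,\sigma)$, and put $\mu=\|g(w_0,u)\|$. By the continuity of $g$ at $(\bar w,\bar u)$, all pairs $(w_0,u)$ close enough to this point satisfy

$$\mu<\sigma\quad\text{and}\quad\|w_0-\bar w\|+2M\mu<\sigma.$$

Obtain $w_{j+1}\in\Omega$ from $w_j$ by (10) with $z=-g(w_j,u)$. By induction,

$$\|w_{j+1}-w_j\|\le2^{-j}M\mu\quad\text{and}\quad\|g(w_{j+1},u)\|\le\tfrac12\|g(w_j,u)\|\le2^{-j-1}\mu.$$

Indeed, the first estimate keeps $w_{j+1}$ in $B(\bar w,\sigma)$, and the second then follows from (10) and (11).

Thus $(w_j)$ converges to a point of $\Omega\cap B(\bar w,\sigma)$ at distance at most $2M\mu$ from $w_0$. Since $g(\cdot,u)$ is continuous on this ball by (11), the limit belongs to $S_2(u)$. This is $(\alpha)$, with $a=2M$. □

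**Remark 5.** For $g(x,y,u)=x-y$, the hypothesis of [3] says that the Clarke normal cones to $C$ and $D$ contain no pair of opposite nonzero vectors. It implies $(\beta)$, because these cones contain the approximate subdifferentials of the distance functions.

The converse fails. In $\mathbb R^2$, let $C=\{(t,|t|):t\in\mathbb R\}$ and $D=\{0\}\times\mathbb R$. At the origin, the Clarke tangent cones are $\{0\}$ and $D$, so their difference is not dense. On the other hand, the limiting normals $(p_1,p_2)$ to $C$ satisfy $|p_1|\le|p_2|$, while those to $D$ satisfy $p_2=0$. Hence $(\beta)$ holds.

## 5. Applications

We recover two consequences noted in [5].

### 5.1. *Weak Sharp Minima*

Let $\varphi\colon X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous with finite infimum $m$, and let $r>0$. Suppose that $0\notin\partial^\varepsilon\varphi(x)$ whenever $m<\varphi(x)<+\infty$ and $0<\varepsilon<r$. Corollary 2, applied to $\varphi-m$, shows that the infimum is attained and that

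$$\varphi(x)\ge m+r\,d(x,\arg\min\varphi),\qquad\forall x\in X.$$

### 5.2. *Inclusion Constraints*

The next result is [5, Corollary 10]. Its second case is the differentiable case of a theorem of Jourani and Thibault [14].

**Corollary 6.** *Let $C\subset X$ and $D\subset Y$ be closed. Let $G\colon X\to Y$ be differentiable near $\bar x\in C\cap G^{-1}(D)$, with $DG$ continuous at $\bar x$. Suppose that one of the following holds:*

(i) *$C$ is compactly epi-Lipschitzian at $\bar x$ and $DG(\bar x)$ is surjective.*

(ii) *$D$ is compactly epi-Lipschitzian at $G(\bar x)$.*

*Suppose also that no nonzero $y^*\in\partial_{\mathrm A}d_D(G(\bar x))$ satisfies $-y^*\circ DG(\bar x)\in\partial_{\mathrm A}d_C(\bar x)$. Then there is $a>0$ such that*

$$d\big(x,\,C\cap G^{-1}(D-u)\big)\le a\,d(G(x)+u,D)$$

*for all $x\in C$ near $\bar x$ and all $u\in Y$ near $0$.*

*Proof.* Apply Theorem 3 to $g(x,y,u)=y-G(x)-u$ at $(\bar x,G(\bar x),0)$, exchanging the roles of $x$ and $y$ in case (ii). This bounds the left-hand side by $a\|y-G(x)-u\|$ for every $y\in D\cap B(G(\bar x),r)$. When $\|G(x)+u-G(\bar x)\|<r/2$, the infimum of $\|y-G(x)-u\|$ over these $y$ equals $d(G(x)+u,D)$. □
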